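# Calibrated Weighted Mean Squared Deviation Screening: A Necessary and Sufficient Condition for Uniform Exact Selection of Binary Features with at Least Logarithmic Counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted mean squared deviation (WMSD) screening is known to be strongly consistent for some unknown critical value when $\log p=o(n)$, all probabilities are bounded away from 0 and 1, and all signals are bounded below. We replace the signal condition by a necessary and sufficient one, and the critical value by an explicit rule. Given the class sizes, we assume that $p\to\infty$ and that the count of each relevant feature has variance at least a large constant times $\log p$ in each class. To any list of signals, equal or not, we attach a deterministic sum $\Lambda$. If $\Lambda\to0$, a single permutation-calibrated WMSD rule, which has no input besides the data, selects the true model with probability tending to one. The convergence is uniform over which of the signals are present, their positions, the frequencies of the irrelevant features and the dependence among features. If $\Lambda\not\to0$, no rule has this property, even when the list is known. Neither uncalibrated WMSD nor the Bonferroni rule at a prescribed vanishing level attains the condition.

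**Keywords:** exact support recovery; feature screening; Fisher's exact test; mutual information; strong screening consistency; weighted mean squared deviation

## 1. Introduction

Since the work of Fan and Lv [1], marginal screening has been a standard first step in analysing ultrahigh dimensional data, and versions for categorical features were developed in [2–4]. For binary features and a binary label, Wang and Guan [5] introduced the weighted mean squared deviation (WMSD). Their Theorem 1 assumes that $\log p=o(n)$, that all probabilities lie in $[\epsilon,1-\epsilon]$, and that each relevant feature differs in frequency between the classes by at least $\epsilon$. From a uniform error bound it deduces strong screening consistency: some critical value, depending on the unknown $\epsilon$, selects exactly the true model with probability tending to one. Their data-driven choice of the model size was left without theory.

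Sharper results are available in idealized models. For Gaussian means with a given sparsity and minimum signal, Butucea et al. [6] found a necessary and sufficient condition for exact recovery. It is attained by a threshold that uses these two parameters, and they also constructed adaptive selectors for such classes. The closest work on categorical screening is that of Gao [7], which builds on [8]. For independent Chi-square statistics with $p^{1-\beta}$ signals of noncentrality $2r\log p$, the Bonferroni rule at a slowly vanishing level succeeds if $r>(1+\sqrt{1-\beta})^2$, and thresholding fails under the reverse strict inequality. That theorem decides neither the boundary case nor the case of signals on both sides of the boundary. Abraham et al. [9] treated unequal signals sharply, but for the sum of the false discovery and false negative rates, which tolerates many errors.

In this article we determine exactly when uniform strong screening consistency is possible in the binary model itself, with unequal signals, unknown frequencies and arbitrary dependence. We also show that one explicit rule succeeds whenever any rule can. The assumptions are that $p\to\infty$ and that the counts of the relevant features have variance at least $C_0\log p$. The main difficulty is that the significance level must tend to zero, yet any prescribed rate is too fast for some solvable problem. Our rule therefore learns the level from the data. It works because, under any dependence, a relevant feature is unlikely to come close to the critical value unless many others follow it.

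Several ingredients are borrowed. The calibration is Fisher's exact test [10], and exact p-values were used for sparse differences between frequency tables in [11]. Cutting ordered statistics at a gap appears in [2], and adding up the error probabilities of unequal signals appears in [9]. The exponents below are of the kind used in universal two-sample testing [12], and we evaluate probabilities by exponential tilting as in [13]. The clustering of relevant features resembles the multiple peaks of Gaussian fields [14,15], although we use no result from that theory.

Section 2.1 defines the rule, and Section 2.2 states the main theorem. Section 2.3 expresses the condition through WMSD and compares the rule with simpler ones. Examples are given in Section 3 and conclusions in Section 4. The proofs are in the appendices.

## 2. Methodology

### 2.1. Calibrated Weighted Mean Squared Deviation

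We observe $(X_i,Y_i)\in\{0,1\}^p\times\{0,1\}$ for $1\le i\le n$, and we condition on the labels throughout. Let $n_1,n_0\ge1$ be the class sizes and put $\pi=n_1/n$. The rows $X_i$ are independent, and identically distributed within each class. The coordinates of a row may be arbitrarily dependent. Feature $j$ equals one with probability $\theta_{1j}$ in class 1 and $\theta_{0j}$ in class 0. Following [5], put

$$\theta_j=\pi\theta_{1j}+(1-\pi)\theta_{0j},\qquad \omega_j=\pi(1-\pi)(\theta_{1j}-\theta_{0j})^2 .$$

The true model is $\mathcal T=\{j:\omega_j>0\}$, and $d_0=|\mathcal T|$.

Let $A_j$ and $B_j$ count the ones of feature $j$ in classes 1 and 0. The unsmoothed WMSD statistic is

$$\hat\omega_j=\pi(1-\pi)(A_j/n_1-B_j/n_0)^2 .$$

We calibrate it by permuting the labels. Let $q_j$ be the fraction of permutations that give a difference of the same sign and a WMSD at least as large, with $q_j=1$ if $\hat\omega_j=0$. No simulation is needed. If $H$ is the number of ones in $n_1$ draws without replacement from column $j$, then $q_j=P(H\ge A_j)$ for a positive difference and $q_j=P(H\le A_j)$ for a negative one. Define

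$$u_j=-\log(pq_j),\qquad N(z)=\#\{j:0<u_j\le z\}.$$

The estimated model is

$$\widehat{\mathcal M}=\{j:u_j>\hat k\},\qquad \hat k=\max\{k\in\mathbb Z:\ 0\le k\le(\log p)^{1/4},\ N(k^2)\le k\}. \tag{1}$$

This is a Bonferroni rule with the random level $e^{-\hat k}$. The level is lowered only as far as the region beyond the critical value remains sparsely occupied.

### 2.2. Strong Screening Consistency

Let $D(\alpha\|\theta)$ be the Kullback–Leibler divergence between Bernoulli laws. For a table $x=(a,b)\in[0,n_1]\times[0,n_0]$, put $\bar\theta=(a+b)/n$ and

$$J(x;s_1,s_0)=n_1D(a/n_1\|s_1)+n_0D(b/n_0\|s_0),\qquad G(x)=J(x;\bar\theta,\bar\theta).$$

Thus $G(A_j,B_j)$ is $n$ times the empirical mutual information of feature $j$. With $g=\log p-\frac12\log\log p$, define

$$I_j=\min\{J(x;\theta_{1j},\theta_{0j}):G(x)\le g\},\qquad \lambda_j=\frac{e^{-I_j}}{\sqrt{1+I_j}},\qquad \Lambda=\sum_{j\in\mathcal T}\lambda_j . \tag{2}$$

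Given $n_1,n_0,p$, the sum $\Lambda$ depends only on the *signal profile* $\Theta$, which is the list of pairs $(\theta_{1j},\theta_{0j})$, $j\in\mathcal T$.

Let $\mathcal P(\Theta)$ consist of all models whose signal profile is a sublist of $\Theta$, possibly empty. In this class the positions of the relevant features, the frequencies of the irrelevant features and the dependence are unrestricted. Our assumption on $\Theta$ is

$$v_{\min}:=\min_{j\in\mathcal T}\min\{n_1\theta_{1j}(1-\theta_{1j}),\ n_0\theta_{0j}(1-\theta_{0j})\}\ \ge\ C_0\log p. \tag{3}$$

**Theorem 1.** *There are absolute positive constants $C_0,p_0,C,c$ such that the following hold whenever $p\ge p_0$ and $\Theta$ satisfies (3).*

*(1) For every model in $\mathcal P(\Theta)$ and every integer $1\le r\le(\log p)^{1/4}$,*

$$P(\widehat{\mathcal M}\ne\mathcal T)\le C/r+e^{Cr^2}\Lambda .$$

*(2) For every rule $\widetilde{\mathcal M}$, which may be randomized and may depend on $\Theta$, there is a model in $\mathcal P(\Theta)$, with features independent within each class, for which*

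$$P(\widetilde{\mathcal M}\ne\mathcal T)\ge c\min(\Lambda,1)-1/p .$$

*Consequently, along any sequence satisfying (3) with $p\to\infty$, the following are equivalent:*

- *$\Lambda\to0$;*
- *some rule is strongly consistent uniformly over $\mathcal P(\Theta)$;*
- *the rule (1) is strongly consistent uniformly over $\mathcal P(\Theta)$.*

The two bounds are proved in Appendix A. The equivalence follows by letting $r\to\infty$ slowly in the first bound. No sparsity or class balance is assumed. Condition (3) allows frequencies tending to zero, and it allows $\log p$ to be a small multiple of $n$.

**Remark 1.** For $p\to\infty$, the assumptions of Theorem 1 in [5] imply the consistency of (1). Indeed, with probability tending to one both class sizes exceed $\epsilon n/2$, and then (3) holds for large $n$. By Pinsker's inequality, $G(x)\le g$ forces $a/n_1-b/n_0=o(1)$. The same inequality then gives $I_j\ge c_\epsilon n$ for some $c_\epsilon>0$, so $\Lambda\le pe^{-c_\epsilon n}\to0$. The uniform error bound in the first half of that theorem is neither used nor changed here.

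**Remark 2.** Condition (3) cannot simply be deleted. Without it, no single rule is uniformly consistent on all solvable sequences of profiles (see Appendix B.3).

### 2.3. The Relationships with the Chi-Square Statistic, WMSD and the Bonferroni Rule

For somewhat larger counts, the condition can be written directly in terms of $\omega_j$. Let $\Phi$ be the standard normal distribution function, and put

$$\mu_j=\sqrt{\frac{n\omega_j}{\theta_j(1-\theta_j)}},\qquad t_m=\sqrt{2\log m-\log\log m}.$$

Here $\mu_j^2$ is the noncentrality parameter of the Chi-square statistic.

**Corollary 1.** *If $p\to\infty$ and $(\log p)^3=O(v_{\min})$, then the three statements in Theorem 1 are also equivalent to*

$$\sum_{j\in\mathcal T}\Phi(t_p-\mu_j)\to0. \tag{4}$$

The derivation is in Appendix B.1. The next result, proved in Appendix B.2, shows that both the calibration and the random level in (1) matter.

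**Proposition 1.** *Let $n_1=n_0$, $p\to\infty$ and $(\log p)^3=O(n)$. For each rule below, there is a sequence of models satisfying (3) and $\Lambda\to0$ on which the rule is not strongly consistent:*

*(1) the rule $\{j:\hat\omega_j>c\}$, however $c$ is chosen from the data and the true parameters;*

*(2) the rule $\{j:q_j\le\alpha_n/p\}$, for any given deterministic sequence $\alpha_n\to0$.*

For equal class sizes, the Laplace smoothing of [5] multiplies all $\hat\omega_j$ by the same constant. Part (1) therefore also covers the original WMSD ranking with any choice of model size.

## 3. Examples

Both examples are analytic and are under the assumptions of Corollary 1.

### 3.1. Equal Signals

Suppose that $\mu_j=\mu$ on $\mathcal T$ and $d_0\to\infty$. By Mills' ratio, $d_0\Phi(-t_{d_0})$ is bounded away from zero and infinity, and (4) is equivalent to

$$\sqrt{\log d_0}\,(\mu-t_p-t_{d_0})\to\infty. \tag{5}$$

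For $d_0=\lfloor p^{1-\beta}\rfloor$ with $0<\beta<1$, the leading term is the boundary in [7]. Formula (5) shows that the rule (1) also succeeds on that boundary and slightly below it.

### 3.2. Unequal Signals

Let $d_0=\lfloor p/2\rfloor$ and $\mu_j=t_p+\sqrt{3\log j}+h_n$ for $j\le d_0$, where $h_n\to\infty$ and $h_n=o(\sqrt{\log p})$. The sum in (4) is at most $e^{-h_n^2/2}\sum_jj^{-3/2}$, so the rule (1) is strongly consistent. The weakest signal has $\mu_1^2\sim2\log p$. By (5), a guarantee based only on $d_0$ and the weakest signal would require $\mu_1^2\ge(8-o(1))\log p$, which is four times as much.

## 4. Conclusions

Under the count condition (3) and for $p\to\infty$, the condition $\Lambda\to0$ is necessary and sufficient for strong screening consistency uniformly over $\mathcal P(\Theta)$. One calibrated WMSD rule attains it without knowledge of the signals or the dependence.

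Three questions remain. First, necessity refers to the class $\mathcal P(\Theta)$, and an individual model with strong dependence or very rare irrelevant features may be easier. Second, our constants are not optimized and the guaranteed convergence is slow, so the finite sample behaviour of (1) needs a numerical study. Third, Remark 2 leaves open how much adaptation costs when (3) fails.

## Appendix A. Proof of Theorem 1

Write $\ell=\log p$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. They do not depend on $C_0$ and $p_0$, which are taken sufficiently large. By symmetry we assume $n_1\le n_0$.

### Appendix A.1. Estimates for One Table

The cells of $x=(a,b)$ are $a,\ n_1-a,\ b,\ n_0-b$. Call a table *large* if all its cells are at least $C_0\ell/2$. We use the standard inequalities

$$(\sqrt\alpha-\sqrt\theta)^2+(\sqrt{1-\alpha}-\sqrt{1-\theta})^2\le D(\alpha\|\theta)\le\frac{(\alpha-\theta)^2}{\theta(1-\theta)}.$$

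Suppose that $J(x;s_1,s_0)\le100\ell$, and that one of the tables $x$ and $(n_1s_1,n_0s_0)$ is large, with smallest cell $M$. The first inequality shows that

$$\text{corresponding cells have ratio }1+O(\sqrt{\ell/M}),\text{ which lies in }[1/2,2]. \tag{A1}$$

If $\alpha/\theta$ and $(1-\alpha)/(1-\theta)$ lie in $[1/2,2]$, Taylor's theorem gives

$$D(\alpha\|\theta)\asymp\frac{(\alpha-\theta)^2}{\theta(1-\theta)}\asymp\alpha(1-\alpha)(\operatorname{logit}\alpha-\operatorname{logit}\theta)^2. \tag{A2}$$

The function $G$ is convex, by the joint convexity of $D$. Also,

$$\nabla_xJ=\big(\operatorname{logit}(a/n_1)-\operatorname{logit}s_1,\ \operatorname{logit}(b/n_0)-\operatorname{logit}s_0\big),$$

and $\nabla G$ is the same expression with $s_1=s_0=\bar\theta$.

Put $\Delta=a-n_1\bar\theta$ and $V=n\pi(1-\pi)\bar\theta(1-\bar\theta)$. For a large table with $G\le4\ell$, (A1), (A2) and $n_1\le n_0$ give

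$$G\asymp\Delta^2/V,\qquad(\partial_aG)^2\asymp G/V,\qquad V\asymp a(n_1-a)/n_1. \tag{A3}$$

We regard $q$ and $u=-\log(pq)$ as functions of an integer table.

**Lemma A1.** *Every integer table satisfies $q\le e^{-G/2}$. If it is large and $G\le4\ell$, then $q\asymp e^{-G}/\sqrt{1+G}$.*

**Proof.** The case $\Delta=0$ is trivial. After exchanging the two feature values if necessary, assume $\Delta>0$. Hoeffding's inequality for sampling without replacement ([16], Theorem 1 and Section 6) states that

$$P(H\ge a)\le\exp\{-n_1D(a/n_1\|\bar\theta)\}.$$

Applied to the zeros in class 0, it bounds the same probability by $\exp\{-n_0D(b/n_0\|\bar\theta)\}$. Multiplying the two bounds gives the first claim.

For the second claim, let $E_1,\dots,E_4$ be the cells of $(n_1\bar\theta,n_0\bar\theta)$. Then $\sum_iE_i^{-1}=V^{-1}$ and $E_1E_4=E_2E_3=nV$. Put $h_i=P(H=a+i)$. Stirling's formula and (A1) give $h_0\asymp e^{-G}/\sqrt V$. On the support of $H$,

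$$\frac{h_{i+1}}{h_i}=\frac{\{1-(\Delta+i)/E_2\}\{1-(\Delta+i)/E_3\}}{\{1+(\Delta+i+1)/E_1\}\{1+(\Delta+i+1)/E_4\}}.$$

For $i\ge0$ this ratio is at most one and decreases in $i$.

Let $w=V/(\Delta+\sqrt V)\asymp\sqrt{V/(1+G)}$. Since $V\ge C_0\ell/16$, we have $w\ge1$ and $\Delta+w\le V/2$. Moreover, $\Delta+w\asymp\Delta+\sqrt V=V/w$. The ratio is therefore at least $e^{-C/w}$ for $0\le i\le w$, and at most $e^{-c/w}$ for $i\ge w$. Hence $q=\sum_{i\ge0}h_i\asymp wh_0$. ∎

Let $P_j$ be the law of $(A_j,B_j)$, and write $J_j(x)=J(x;\theta_{1j},\theta_{0j})$.

**Lemma A2.** *Let $j\in\mathcal T$ and $I_j\le18\ell$. Then $P_j(G\le g)\le C\lambda_j$. Moreover, there are a frequency $\theta_j^*$ and a probability measure $\Gamma_j$ on tables such that*

$$P_j\ge c\lambda_j\Gamma_j,\qquad Q_j\ge c\,\Gamma_j/p,$$

*where $Q_j$ is the law of the table of an irrelevant feature with frequency $\theta_j^*$.*

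**Proof.** Let $x^*=(a^*,b^*)$ attain the minimum in (2). By (3) and (A1), it is large. We first show that

$$0<G(x^*)\le g,\qquad \nabla J_j(x^*)=-\kappa\nabla G(x^*)\quad\text{for some }\kappa\ge0.$$

If $I_j=0$, then $x^*$ is the mean of $P_j$, and this holds with $\kappa=0$ because $\theta_{1j}\ne\theta_{0j}$. If $I_j>0$, then $\nabla J_j(x^*)\ne0$. In that case $G(x^*)=g$ and $\nabla G(x^*)\neq0$, so the Lagrange condition applies.

Take $\theta_j^*=(a^*+b^*)/n$. Let $R$ be the product of the binomial laws with sizes $n_1,n_0$ and means $a^*,b^*$, and put $W(x)=\nabla G(x^*)\cdot(x-x^*)$. Log-likelihood ratios of binomial laws are affine, so

$$\frac{dQ_j}{dR}=e^{-G(x^*)-W},\qquad\frac{dP_j}{dR}=e^{-I_j+\kappa W}.$$

Let $\tau^2=\operatorname{Var}_RW$. By (A1) and (A2), $\tau^2\asymp G(x^*)\le\ell$ and $\kappa^2\tau^2\asymp I_j\le18\ell$.

Under $R$, the variable $W/\tau$ has variance one and is a sum of independent centred terms, each bounded by $2/\sqrt{C_0\ell}$. The Berry–Esseen theorem ([17], Section XVI.5) bounds the uniform distance between its distribution function and $\Phi$ by a constant times the sum of the third absolute moments. This is at most $C/\sqrt{C_0\ell}$. Integrating by parts, for every $\rho\ge0$ both

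$$E_R[e^{\rho W/\tau};W\le0]\quad\text{and}\quad E_R[e^{-\rho W/\tau};W>0]$$

are within $C/\sqrt{C_0\ell}$ of $e^{\rho^2/2}\Phi(-\rho)\asymp(1+\rho)^{-1}$. Take $\rho=\kappa\tau$ in the first and $\rho=\tau$ in the second. Both values are at most $C\sqrt\ell$, so for large $C_0$,

$$\beta:=P_j(W\le0)\asymp\lambda_j,\qquad\alpha:=Q_j(W>0)\ge ce^{-g}/\sqrt\ell=c/p.$$

If $I_j>0$, convexity gives $G\ge g+W$, so $P_j(G\le g)\le\beta$. If $I_j=0$, then $\lambda_j=1$. This proves the first claim.

The ratio $dP_j/dQ_j$ is increasing in $W$. Hence, for some real $w$, the measure $\min(Q_j/\alpha,P_j/\beta)$ has mass

$$Q_j(W>w)/\alpha+P_j(W\le w)/\beta .$$

The first term is at least one if $w\le0$, and the second is at least one if $w\ge0$. Normalizing this measure gives $\Gamma_j$. ∎

### Appendix A.2. Proof of Part (1)

Passing to a sublist only decreases $\Lambda$, so we may assume that the profile is $\Theta$. Put

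$$y=G-g,\qquad y_j=y(A_j,B_j),\qquad v_j=n_1\theta_{1j}(1-\theta_{1j}),\qquad\sigma_j=\sqrt{v_j/\ell}.$$

For $j\in\mathcal T$ we have $\sigma_j\ge1$. Let $\mathcal B_j(z)$ be the rectangle of tables whose two coordinates are each within $z\sqrt\ell$ standard deviations of their means under $P_j$. All tables in $\mathcal B_j(4)$ are large. Bernstein's inequality gives $P_j(\mathcal B_j(3)^c)\le4p^{-4}$.

On $\mathcal B_j(3)$ we have $J_j\le18\ell$, so this rectangle is disjoint from $\{y\le0\}$ when $I_j>18\ell$. Together with Lemma A2, this gives

$$\sum_{j\in\mathcal T}P_j(y\le0)\le C\Lambda+4p^{-3}. \tag{A4}$$

There is an absolute constant $C_1$ such that, for large integer tables and $0\le z\le\ell$,

$$y\le z\ \Rightarrow\ u\le z+C_1,\qquad u\le z\ \Rightarrow\ y\le z+C_1. \tag{A5}$$

Indeed, either hypothesis implies $G\le4\ell$, the second one through $q\le e^{-G/2}$. Lemma A1 then gives $u=y+\frac12\log\{(1+G)/\ell\}+O(1)$. The logarithm is bounded above, and it is also bounded below when $y>0$.

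By (A3), there are absolute constants $c_2,C_2>0$ such that

$$c_2/\sigma_j\le|\partial_ay|\le C_2/\sigma_j\quad\text{on }\mathcal B_j(4)\cap\{|y|\le\ell/2\}. \tag{A6}$$

Let $f_j$ be the probability mass function of $A_j$. From $f_j(a+1)/f_j(a)=(n_1-a)\theta_{1j}/\{(a+1)(1-\theta_{1j})\}$ we obtain, on $\mathcal B_j(4)$,

$$\left|\log\frac{f_j(a+1)}{f_j(a)}\right|\le\frac C{\sigma_j},\qquad\left|\log\frac{f_j(a+1)f_j(a-1)}{f_j(a)^2}\right|\le\frac C{v_j}. \tag{A7}$$

We shall move tables of $\mathcal B_j(3)$ by changing $a$ by at most $C\sigma_j\sqrt\ell$ and keeping $b$. For large $p$, such a move stays in $\mathcal B_j(4)$. If it starts with $0\le y\le2\sqrt\ell$, then by (A6) it also stays in $\{|y|\le\ell/2\}$, and the sign $\xi$ of $\partial_ay$ is constant along it. We call the direction $\xi$ *outward* and the direction $-\xi$ *inward*.

**Step 1: tables close to the critical value.** Let $1\le z\le2\sqrt\ell$. An inward move of length $\lceil z\sigma_j/c_2\rceil$ takes each integer table of $\mathcal B_j(3)$ with $0<y\le z$ into $\{y\le0\}$. This map is at most two-to-one. By (A7), it changes probabilities by a factor of at most $e^{Cz}$. Hence

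$$P_j(\mathcal B_j(3)\cap\{y\le z\})\le e^{Cz}P_j(y\le0). \tag{A8}$$

**Step 2: flat tables.** Consider an integer table of $\mathcal B_j(3)$ with $1\le y\le\sqrt\ell$. Call it *flat* if

$$\log\{f_j(a+\xi)/f_j(a)\}\le1/(\sigma_jy),$$

and *steep* otherwise. We claim that

$$P_j(\text{flat})\le CP_j(y\le0). \tag{A9}$$

Fix $b$ and $\xi$. Among the flat tables with these values, let $(a',b)$ have the largest value $y'$ of $y$, and put $m=\lceil y'\sigma_j/c_2\rceil$. The inward move of length $m$ takes all these tables into $\{y\le0\}$.

By convexity, the values of $a$ at which $\partial_ay$ has sign $\xi$ form an interval on which $y$ is monotone. All the tables considered therefore lie between $a'-\xi m$ and $a'$. By (A7) and the flatness of $(a',b)$, each outward increment of $\log f_j$ between $a'-2\xi m$ and $a'$ is at most $1/(\sigma_jy')+Cm/v_j$. Each of these tables thus satisfies

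$$\log\frac{f_j(a)}{f_j(a-\xi m)}\le\frac m{\sigma_jy'}+\frac{Cm^2}{v_j}\le C,$$

because $m^2\le C\sigma_j^2\ell=Cv_j$. Summing over $a$, and then over $b$ and $\xi$, proves (A9).

**Step 3: a steep table is rarely isolated.** Let $k_0=\lceil\max(16,2C_1,16C_2)\rceil$. For $j\in\mathcal T$ and an integer $k_0\le k\le\ell^{1/4}$, let $E_{jk}$ be the event that:

- $(A_i,B_i)\in\mathcal B_i(3)$ for all $i\in\mathcal T$;
- the table of feature $j$ is steep and $y_j\le2k$;
- at most $k$ features $i\in\mathcal T$ have $y_i\le k^2/2$.

We claim that, under any dependence,

$$\sum_{j\in\mathcal T}P(E_{jk})\le Cke^{-ck}. \tag{A10}$$

Number the relevant features so that $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{d_0}$, and put

$$F_{jk}=\big\{y_j\le k^2/4,\ \ \#\{i\le j:y_i\le k^2/4\}\le k\big\}.$$

On $F_{jk}$, the index $j$ is one of the first $k$ indices with $y_i\le k^2/4$. At most $k$ of these events can therefore occur together, and $\sum_jP(F_{jk})\le k$.

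Fix $j$ and a steep table $(a,b)$ with $y\le2k$. Put $m=\lfloor k^2\sigma_j/(8C_2)\rfloor\asymp k^2\sigma_j$. Steepness and (A7) give

$$\log\frac{f_j(a+\xi m)}{f_j(a)}\ge\frac m{2k\sigma_j}-\frac{Cm^2}{v_j}\ge ck-\frac{Ck^4}\ell\ge ck-C. \tag{A11}$$

Now draw the whole sample conditionally on $(A_j,B_j)=(a,b)$. Suppose $\xi=1$. Choose $m$ rows uniformly among the class 1 rows whose $j$-th entry is 0. Redraw them independently from the class 1 law conditioned on the $j$-th entry being 1. If $\xi=-1$, exchange the roles of the two feature values.

After this operation, the set of class 1 rows with $j$-th entry 1 is uniform among sets of size $a+\xi m$. Given column $j$, the rows are independent with the correct conditional laws. The new sample therefore has the conditional law given $(A_j,B_j)=(a+\xi m,b)$. Every $A_i$ has changed by at most $m$, and no $B_i$ has changed.

Suppose that the original sample lies in $E_{jk}$. By (A6), the new value of $y_j$ is at most $2k+k^2/8\le k^2/4$. For $i\le j$ we have $\sigma_i\ge\sigma_j$, so table $i$ moves within $\mathcal B_i(4)$. By (A6), lowering $y_i$ from above $k^2/2$ to at most $k^2/4$ requires a move of length at least $k^2\sigma_i/(4C_2)>m$. Hence the new sample lies in $F_{jk}$, and

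$$P(E_{jk}\mid A_j=a,B_j=b)\le P(F_{jk}\mid A_j=a+\xi m,B_j=b).$$

Multiply by $P_j(a,b)$, use (A11), and sum over $(a,b)$. The outward move is at most two-to-one, so $P(E_{jk})\le Ce^{-ck}P(F_{jk})$. Summing over $j$ proves (A10).

**Step 4: the selected model.** We may assume $r\ge k_0$, since otherwise the bound is trivial for $C\ge k_0$. For an irrelevant feature, $A_j$ is hypergeometric given $A_j+B_j$. Thus $P(q_j\le z)\le2z$, and $P(u_j>z)\le2e^{-z}/p$. Consider the following events:

- (a) every relevant table lies in $\mathcal B_j(3)$, has $y_j>r^2+C_1$ and is not flat;
- (b) no $E_{jk}$ with $r\le k\le\ell^{1/4}$ occurs;
- (c) at most $r$ irrelevant features have $u_j>0$, and none has $u_j>r$.

By (A4), (A8)–(A10) and Markov's inequality, the probability that one of them fails is at most

$$e^{Cr^2}(\Lambda+p^{-3})+C\sum_{k\ge r}ke^{-ck}+\frac2r+2e^{-r}\le e^{Cr^2}\Lambda+\frac Cr ,$$

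where we used $r^2\le\sqrt\ell$.

Assume (a)–(c). By (A5), every relevant feature has $u_j>r^2$. Hence $N(r^2)\le r$ and $\hat k\ge r$, so no irrelevant feature is selected.

Suppose that a relevant feature $j$ is missed, and put $k=\hat k$. Then $u_j\le k$, so $1\le y_j\le k+C_1\le2k\le\sqrt\ell$. Its table is therefore steep. Every relevant $i$ with $y_i\le k^2/2$ has $0<u_i\le k^2$ by (A5), and there are at most $N(k^2)\le k$ such features. Thus $E_{jk}$ occurs, contradicting (b). Hence $\widehat{\mathcal M}=\mathcal T$. ∎

### Appendix A.3. Proof of Part (2)

Here $j$ indexes the pairs in $\Theta$. Those with $I_j>18\ell$ contribute at most $1/p$ to $\Lambda$. Among the others, let $S$ consist of the $\lfloor p/2\rfloor$ pairs with the largest $\lambda_j$, or of all of them if there are fewer. Then

$$\Lambda':=\sum_{j\in S}\lambda_j\ge(\Lambda-1/p)/3 .$$

If $S$ is empty, there is nothing to prove. Otherwise, assign to the pairs $j\in S$ disjoint blocks of $p_j=\lceil p\lambda_j/(2\Lambda')\rceil$ features. This is possible because $\sum_jp_j\le p/2+|S|\le p$. Any remaining features are identically zero.

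We put a prior on $\mathcal P(\Theta)$, with all features independent within each class. Toss an independent fair coin for each block. On tails, all features of block $j$ are irrelevant with frequency $\theta_j^*$. On heads, one uniformly chosen feature of the block has the pair $(\theta_{1j},\theta_{0j})$ instead. The tables are sufficient statistics for these models.

By Lemma A2, there is an absolute constant $0<c_3\le1/2$ such that $\varepsilon_j=c_3\min(\lambda_j,p_j/p)$ satisfies

$$P_j\ge\varepsilon_j\Gamma_j,\qquad Q_j':=Q_j-(\varepsilon_j/p_j)\Gamma_j\ge0.$$

Under both heads and tails, the joint law of the tables of block $j$ dominates the measure

$$\frac{\varepsilon_j}{p_j}\sum_{i=1}^{p_j}(Q_j')^{\otimes(i-1)}\otimes\Gamma_j\otimes(Q_j')^{\otimes(p_j-i)} .$$

Its mass is $\varepsilon_j(1-\varepsilon_j/p_j)^{p_j-1}\ge\varepsilon_j/2$. The Bayes error for guessing coin $j$ is therefore at least $\varepsilon_j/4$.

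The blocks are independent, so all coins can be guessed correctly with probability at most $\prod_j(1-\varepsilon_j/4)$. Finding the true model reveals all the coins. Since $\sum_j\varepsilon_j\ge c_3\min(\Lambda',1/2)$, the average error of any rule under the prior is at least

$$1-\exp\{-c_3\min(\Lambda',1/2)/4\}\ge c\min(\Lambda,1)-1/p .$$

Some model in the support of the prior has at least this error. ∎

## Appendix B. Further Derivations

In this appendix, constants may also depend on those implicit in the $O(\cdot)$ assumptions.

### Appendix B.1. Derivation of Corollary 1

Put $\delta=\sqrt{\ell/v_{\min}}=O(1/\ell)$, so that (3) holds eventually. If $I_j>19\ell$ and $\mu_j>6\sqrt\ell$, then both $\lambda_j$ and $\Phi(t_p-\mu_j)$ are at most $p^{-2}$. Such features contribute $o(1)$ to both sums.

If $\mu_j\le6\sqrt\ell$, the mean table of $P_j$ has $G\le\mu_j^2\le36\ell$. By (A1) and Taylor's theorem,

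$$I_j\le J_j(n_1\theta_j,n_0\theta_j)=(1+O(\delta))\mu_j^2/2\le19\ell .$$

It therefore remains to treat features with $I_j\le19\ell$.

Let $x^*$ be the minimizer in (2). Apply (A1) first to $J_j(x^*)$ and then to $G(x^*)$. This shows that $\theta_{1j}/\theta_{0j}$ and $(1-\theta_{1j})/(1-\theta_{0j})$ are $1+O(\delta)$. Define

$$F(x)=\frac{n_1(a/n_1-\theta_{1j})^2+n_0(b/n_0-\theta_{0j})^2}{\theta_j(1-\theta_j)},\qquad Z(x)=\Big(\frac a{n_1}-\frac b{n_0}\Big)\sqrt{\frac{n\pi(1-\pi)}{\theta_j(1-\theta_j)}}.$$

On any region $\{F\le C\ell\}$, Taylor's theorem gives $2J_j=(1+O(\delta))F$ and $2G=(1+O(\delta))Z^2$. Also, $2g=t_p^2$ and

$$\min\{F(x):|Z(x)|\le t\}=(\mu_j-t)_+^2 .$$

By (A2), $F(x^*)\le C\ell$. Evaluating at $x^*$ gives $\sqrt{2I_j}\ge(\mu_j-t_p)_+-O(\delta\sqrt\ell)$, and in particular $\mu_j=O(\sqrt\ell)$. Conversely, for large enough $C$, the minimizer of $F$ with $t=(1-C\delta)t_p$ satisfies $G\le g$. Hence

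$$\sqrt{2I_j}=(\mu_j-t_p)_++O(\ell^{-1/2}).$$

Mills' ratio gives $\lambda_j\asymp\Phi(-\sqrt{2I_j})$, and $\log\Phi$ has slope $O(\sqrt\ell)$ on the relevant range. Therefore

$$\lambda_j\asymp\Phi(t_p-\mu_j), \tag{B1}$$

and summing over $j$ proves the corollary. ∎

### Appendix B.2. Derivation of Proposition 1

(1) Take independent features. Let feature 1 be relevant, with $\theta_1=0.1$ and $\mu_1=1.5\,t_p$, and let all others be irrelevant with frequency $1/2$. Condition (4) holds. By Chebyshev's inequality, $n\hat\omega_1/\ell\to0.405$ in probability.

For $j>1$ we have $n\hat\omega_j=(A_j-B_j)^2/n$, where $A_j-B_j+n/2$ is binomial with parameters $n$ and $1/2$. Stirling's formula gives $P(n\hat\omega_j>0.45\ell)=p^{-0.9+o(1)}$. With probability tending to one, some irrelevant feature therefore outranks feature 1, and no critical value selects $\mathcal T$.

(2) We show that a relevant feature is missed with probability bounded away from zero. Lowering the level only causes more misses, so we may assume $\alpha_n\ge1/p$. Put $p'=\lceil p/\sqrt{\alpha_n}\rceil$. Take independent features, of which $d_0=\lfloor\sqrt p\rfloor$ are relevant, with $\theta_j=1/2$ and $\mu_j=t_{p'}+t_{d_0}$. Since $t_{p'}-t_p\ge c\log(1/\alpha_n)/\sqrt\ell$, condition (5) holds, and $\Lambda\to0$.

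Now apply Lemma A2 and (B1) with $p'$ in place of $p$, which is allowed because $\log p'\le2\ell$. They give $P_j\ge c\,\Gamma_j/d_0$ and $Q_j\ge c\,\Gamma_j/p'$. Since $Q_j(q\le\alpha_n/p)\le2\alpha_n/p$, we obtain

$$\Gamma_j(q\le\alpha_n/p)\le C\sqrt{\alpha_n}\to0 .$$

Each relevant feature is therefore missed with probability at least $c/d_0$, and these $d_0$ events are independent. ∎

### Appendix B.3. Derivation of Remark 2

Let $n_1=1$ and $n_0=p^2$. For $0<\delta<1$, let the profile consist of the single pair $(1,\delta/p)$. Consider the rule $\{j:A_j=1,\ B_j\le p\sqrt\delta\}$. By Markov's inequality, it misses the relevant feature with probability at most $\sqrt\delta$. By exchangeability, it selects a given irrelevant feature with probability at most $(p\sqrt\delta+1)/n$. Its error is thus at most $2\sqrt\delta+1/p$, so every sequence $\delta=\delta_p\to0$ gives a solvable problem.

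Now fix $\delta$. Let $\mathbb P_0$ be the model with independent irrelevant features of frequency $\delta/p$, which belongs to every class $\mathcal P(\Theta)$. Let $\mathbb P_1$ be obtained from it by giving the pair $(1,\delta/p)$ to a uniformly chosen feature. Let $\mathcal E$ be the event that the class 1 row contains exactly one 1. The two laws coincide conditionally on $\mathcal E$, and

$$\mathbb P_0(\mathcal E)\ge\delta(1-\delta),\qquad\mathbb P_1(\mathcal E)\ge1-\delta .$$

A rule that is consistent under $\mathbb P_0$ must return the empty set with conditional probability tending to one given $\mathcal E$. Its error under $\mathbb P_1$ is then at least $1-\delta-o(1)$. This holds for each fixed $\delta$, so a diagonal argument gives a sequence $\delta_p\to0$ along which the error tends to one. ∎
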